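\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{remark}{\indent Remark}
\newtheorem{assumption}{\indent Assumption}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{Two-stage Estimation for Quantum Detector Tomography: A Short Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Two-stage Estimation (TSE) method of Wang, Yokoyama, Dong, Petersen, Huntington and Yonezawa fits a quantum detector by least squares and then corrects the fit to a physical one. Their main theorem bounds its mean squared error asymptotically by $O(d^5n^2/N)$, for a $d$-dimensional detector with $n$ outcomes and $N$ copies of optimal probe states. We give a short elementary proof that uses no asymptotic expansion. Its key step is that normalizing the estimate moves it by no more than its violation of the completeness constraint. It follows that the correction multiplies the squared error by at most $n+1$, in every dimension and for all data. The resulting bound holds for every $N$ and improves the rate to $O(d^4n/N)$.
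\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ll} data about a quantum system reach the experimenter through a detector, so the detector has to be calibrated before the data can be interpreted. Quantum detector tomography does this by measuring known probe states and inferring the measurement operators from the observed frequencies. An error bound for the reconstruction tells us how many probes are needed and which ones to choose.

Early reconstructions used maximum likelihood \cite{fiurasek} or convex optimization \cite{lundeen}. Wang \emph{et al.} \cite{wang} introduced the closed-form Two-stage Estimation (TSE) method and bounded its mean squared error (MSE) by $O(d^5n^2/N)$. Their proof follows the error through six steps, using a Taylor expansion of a matrix square root, a perturbation bound for its inverse, and an expansion of the final product in which higher order terms are dropped. Refs. \cite{xiaoopt,xiaoreg} apply this bound to probe design and regularization, and \cite{xiaoqpt} gives an analogous asymptotic analysis for process tomography. Finite-sample guarantees are known in related settings. Ref. \cite{zambrano} treats a different estimator, which projects onto the set of detectors by convex optimization. The normalization used in TSE also appears in \cite{barbera}. It was identified as a projection in Bures distance in \cite{afham}, and this gives stability in that distance for process tomography \cite{afhamsen}. For the Frobenius error bound of TSE itself, we know of no earlier proof other than that of \cite{wang}.

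In this paper we prove the theorem of \cite{wang}, for the same estimator, from one variance calculation and two matrix inequalities. We keep the original division into a statistical error and a deterministic correction. The simplification comes from reading the normalization backwards, expressing its input in terms of its output. The output is a detector, so the squares of its elements sum to at most the identity. This fact and the scalar arithmetic--geometric mean inequality bound the distance from input to output. No inverse has to be estimated, and no remainder term arises. The argument also saves a factor of order $dn$.

Section \ref{secpre} fixes the model and Section \ref{secalg} describes the estimator. The theorem and its proof are in Section \ref{secerror}, followed by a conclusion in Section \ref{secfinal}.

\textit{Notation:} For Hermitian matrices, $A\geq B$ says that $A-B$ is positive semidefinite, and $A^{1/2}$ is the positive semidefinite square root of $A\geq0$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm. A tuple $A=(A_1,\ldots,A_n)$ of matrices has the Euclidean norm $\|A\|=(\sum_i\|A_i\|^2)^{1/2}$. Hats mark quantities computed from data, and $\E$ is the expectation over measurement outcomes.

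\section{Preliminaries and Problem Formulation}\label{secpre}

\subsection{Quantum state and measurement}

A state is a $d\times d$ matrix $\rho\geq0$ of unit trace. A detector with $n\geq2$ outcomes is a tuple $P=(P_1,\ldots,P_n)$ of $d\times d$ matrices $P_i\geq0$ that obey the completeness constraint $\sum_iP_i=I$. On the state $\rho$ it returns outcome $i$ with probability $\Tr(P_i\rho)$.

\subsection{Problem formulation}

Each of $M$ known states $\rho_1,\ldots,\rho_M$ is measured $N/M$ times with an unknown detector $P$. Here $N/M$ is a positive integer and all $N$ trials are independent. Let $\hat p_{ij}$ be the frequency of outcome $i$ on $\rho_j$. It has mean $p_{ij}=\Tr(P_i\rho_j)$ and variance $p_{ij}(1-p_{ij})M/N$.

Fix an orthonormal basis of the real space of Hermitian matrices. Let $\Theta_i$ and $D$ be the coordinate vectors of $P_i$ and $I$, and let $X_0$ be the $M\times d^2$ matrix whose $j$th row holds the coordinates of $\rho_j$. As in \cite{wang}, we take $X_0^TX_0$ to be invertible throughout. With $\hat Y_i=(\hat p_{i1},\ldots,\hat p_{iM})^T$, the data satisfy
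\begin{equation}\label{model}
\hat Y_i=X_0\Theta_i+e_i,
\end{equation}
where, for each fixed $i$, the entries of $e_i$ are independent and have mean zero. The problem is to bound the MSE $\E\|\hat P-P\|^2$ of the estimate $\hat P$ defined next.

\section{Estimation Algorithm}\label{secalg}

The algorithm is that of \cite[Sec. III]{wang}. We write each of its steps in closed form.

\subsection{Stage-1 approximation}

The stage-1 estimate $\hat E=(\hat E_1,\ldots,\hat E_n)$ has the coordinate vectors $\hat\Theta_i$ that minimize $\sum_i\|\hat Y_i-X_0\hat\Theta_i\|^2$ subject to $\sum_i\hat\Theta_i=D$. Without the constraint, the unique minimizer is
\begin{equation}\label{ls}
\hat\Theta_i=B\hat Y_i,\qquad B=(X_0^TX_0)^{-1}X_0^T.
\end{equation}
Frequencies sum to one and states have unit trace, so $\sum_i\hat Y_i=(1,\ldots,1)^T=X_0D$. Hence (\ref{ls}) already obeys the constraint and is the stage-1 estimate.

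\subsection{Difference decomposition}

The spectral decomposition splits $\hat E_i$ into its positive and negative parts:
\[
\hat E_i=\hat F_i-\hat G_i,\qquad \hat F_i\geq0,\quad\hat G_i\geq0,\quad\hat F_i\hat G_i=0.
\]
The positive parts are kept. Since $\sum_i\hat E_i=I$, their sum is
\begin{equation}\label{sum}
\hat S=\sum_i\hat F_i=I+\sum_i\hat G_i\geq I.
\end{equation}

\subsection{Stage-2 approximation}

Completeness is restored by the normalization
\begin{equation}\label{final}
\hat P_i=\hat S^{-1/2}\hat F_i\hat S^{-1/2},
\end{equation}
which makes $\hat P$ a detector. In \cite{wang} the output is written as $(\hat C\hat U)^{-1}\hat F_i(\hat U^\dagger\hat C^\dagger)^{-1}$, where $\hat C\hat C^\dagger=\hat S$ and $\hat U=(\hat C^\dagger\hat C)^{1/2}\hat C^{-1}$. This equals (\ref{final}), because a singular value decomposition $\hat C=V\Sigma W^\dagger$ gives $\hat U=WV^\dagger$ and $\hat C\hat U=V\Sigma V^\dagger=\hat S^{1/2}$.

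\section{Error Analysis}\label{secerror}

Of the conditions on optimal probe states in \cite[Assumption 1]{wang}, we need only the following one.

\begin{assumption}\label{assum}
The probe states satisfy $M\Tr[(X_0^TX_0)^{-1}]=O(d^4)$.
\end{assumption}

For example, this quantity equals $d^4+d^3-d^2$ for symmetric informationally complete states and for complete sets of mutually unbiased bases \cite[Sec. 3.2]{xiaoopt}.

\begin{theorem}\label{main}
For every detector, every probe set with $X_0^TX_0$ invertible and every resource number $N$, the TSE estimate satisfies
\begin{equation}\label{bound}
\E\Big(\sum_i\|\hat P_i-P_i\|^2\Big)\leq\frac{(n^2-1)M}{nN}\Tr[(X_0^TX_0)^{-1}].
\end{equation}
Under Assumption \ref{assum}, the MSE is therefore $O(d^4n/N)$, and in particular $O(d^5n^2/N)$.
\end{theorem}

\begin{IEEEproof}
We prove one inequality for each step of the algorithm and then combine them.

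\subsection{Error in stage-1 approximation}

By (\ref{model}) and (\ref{ls}), the coordinate vector of $\hat E_i-P_i$ is $Be_i$. Let $b_j$ be the $j$th column of $B$. The entries of $e_i$ are independent with mean zero, so
\begin{equation}\label{stat}
\E\|\hat E-P\|^2=\frac MN\sum_j\|b_j\|^2\sum_ip_{ij}(1-p_{ij})\leq\frac{(n-1)M}{nN}\Tr[(X_0^TX_0)^{-1}].
\end{equation}
The inequality uses $\sum_ip_{ij}=1$, $\sum_ip_{ij}^2\geq1/n$ and $BB^T=(X_0^TX_0)^{-1}$.

\subsection{Error in difference decomposition}

We have $\hat E_i-P_i=(\hat F_i-P_i)-\hat G_i$. In its squared norm, the cross term is $-2\Tr[(\hat F_i-P_i)\hat G_i]=2\Tr(P_i\hat G_i)\geq0$. Dropping this term and summing over $i$ gives
\begin{equation}\label{clip}
\|\hat F-P\|^2+\sum_i\|\hat G_i\|^2\leq\|\hat E-P\|^2.
\end{equation}

\subsection{Error in stage-2 approximation}

Choose an orthonormal basis in which $\hat S-I$ is diagonal, with entries $s_1,\ldots,s_d\geq0$. By (\ref{final}), $\hat F_i=\hat S^{1/2}\hat P_i\hat S^{1/2}$. Hence $(\hat F_i-\hat P_i)_{ab}=c_{ab}(\hat P_i)_{ab}$, where the arithmetic--geometric mean inequality gives
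\[
0\leq c_{ab}=\sqrt{(1+s_a)(1+s_b)}-1\leq\frac{s_a+s_b}{2}.
\]
In particular, $c_{ab}^2\leq(s_a^2+s_b^2)/2$. Since $\hat P$ is a detector, $0\leq\hat P_i\leq I$, and so $\sum_i\hat P_i^2\leq\sum_i\hat P_i=I$. Using the symmetry of $|(\hat P_i)_{ab}|$ in $a$ and $b$, we obtain
\begin{equation}\label{move}
\|\hat F-\hat P\|^2\leq\sum_{i,a,b}\frac{s_a^2+s_b^2}{2}|(\hat P_i)_{ab}|^2=\sum_as_a^2\Big(\sum_i\hat P_i^2\Big)_{aa}\leq\|\hat S-I\|^2.
\end{equation}

\subsection{Error in $\sum_i\|\hat P_i-P_i\|^2$}

By the triangle inequality, (\ref{move}) and (\ref{sum}),
\[
\|\hat P-P\|\leq\|\hat F-P\|+\|\hat S-I\|\leq\|\hat F-P\|+\sum_i\|\hat G_i\|.
\]
Apply the Cauchy--Schwarz inequality to these $n+1$ terms and use (\ref{clip}):
\begin{equation}\label{stable}
\|\hat P-P\|^2\leq(n+1)\|\hat E-P\|^2.
\end{equation}
Taking expectations and inserting (\ref{stat}) proves (\ref{bound}).
\end{IEEEproof}

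\begin{remark}
For general probe states, \cite{wang} gives the explicit asymptotic bound
\[
\frac{(dn+2\sqrt d\,n+1)(n-1)M}{4N}\Tr[(X_0^TX_0)^{-1}]+o\Big(\frac1N\Big).
\]
Theorem \ref{main} implies this bound as well, without the remainder, because
\[
\frac{n+1}{n}\leq\frac32<\frac{dn+2\sqrt d\,n+1}{4}\qquad(n\geq2,\ d\geq1).
\]
\end{remark}

\begin{remark}
Inequality (\ref{stat}) is the usual variance calculation of linear regression estimation \cite{qi}, with the variances summed over outcomes before they are bounded. Inequality (\ref{clip}) is the standard Pythagorean inequality for projection onto a convex set, here the positive semidefinite cone. It appears in \cite{wang} without the terms $\|\hat G_i\|^2$. The step that replaces the perturbation analysis of \cite{wang} is (\ref{move}), which we have not seen elsewhere. Its entrywise comparison is borrowed from the familiar proof of the Frobenius case of the matrix arithmetic--geometric mean inequality (see \cite{bhatia} for all unitarily invariant norms). Bounding the displacement caused by a correction and then using the triangle inequality is also the pattern of \cite{zambrano,afhamsen}. There the displacement is controlled because the correction is a nearest point in the chosen distance, which $\hat P$ need not be in Frobenius norm.
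\end{remark}

\begin{remark}
Equality holds in (\ref{stat}) when every $P_i=I/n$. The stage-1 bound of \cite{wang} has $(n-1)/4$ in place of $(n-1)/n$, and is thus too small for $n=2,3$; it omits the correlations between outcomes of the same probe. By Remark 1, the final bound of \cite{wang} remains valid.

The constant in (\ref{stable}) has the right order for general Hermitian inputs summing to $I$. Let $n=2k+1$ and $P=(I,0,\ldots,0)$. Take $\hat E_1=I$, and let $k$ of the other $\hat E_i$ equal $\epsilon I$ and $k$ equal $-\epsilon I$, with $\epsilon>0$. Then $\hat S=(1+k\epsilon)I$ and
\[
\frac{\|\hat P-P\|^2}{\|\hat E-P\|^2}=\frac{n+1}{4(1+k\epsilon)^2}\longrightarrow\frac{n+1}{4}\qquad(\epsilon\to0).
\]
These two examples use different detectors, so they do not show that (\ref{bound}) is tight.
\end{remark}

\section{Conclusion}\label{secfinal}

We have given a short proof of the error bound for two-stage detector tomography. Since the output of the normalization is itself a detector, the whole correction increases the squared error by a factor of at most $n+1$. Together with the variance of least squares, this yields the theorem of \cite{wang} at every sample size, with the improved rate $O(d^4n/N)$.

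\begin{thebibliography}{99}

\bibitem{fiurasek}
J. Fiur\'a\v{s}ek, ``Maximum-likelihood estimation of quantum measurement,'' \emph{Phys. Rev. A}, vol. 64, 024102, 2001.

\bibitem{lundeen}
J. S. Lundeen \emph{et al.}, ``Tomography of quantum detectors,'' \emph{Nature Phys.}, vol. 5, pp. 27--30, 2009.

\bibitem{wang}
Y. Wang, S. Yokoyama, D. Dong, I. R. Petersen, E. H. Huntington, and H. Yonezawa, ``Two-stage estimation for quantum detector tomography: Error analysis, numerical and experimental results,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 4, pp. 2293--2307, 2021; arXiv:1905.05323.

\bibitem{xiaoopt}
S. Xiao, Y. Wang, D. Dong, and J. Zhang, ``Optimal and two-step adaptive quantum detector tomography,'' arXiv:2106.09255, 2021.

\bibitem{xiaoreg}
S. Xiao, Y. Wang, J. Zhang, D. Dong, S. Yokoyama, I. R. Petersen, and H. Yonezawa, ``On the regularization and optimization in quantum detector tomography,'' arXiv:2207.10327, 2022.

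\bibitem{xiaoqpt}
S. Xiao, Y. Wang, J. Zhang, D. Dong, G. J. Mooney, I. R. Petersen, and H. Yonezawa, ``A two-stage solution to quantum process tomography: Error analysis and optimal design,'' \emph{IEEE Trans. Inf. Theory}, 2025; arXiv:2402.08952.

\bibitem{zambrano}
L. Zambrano, S. Ramos-Calderer, and R. Kueng, ``Fast quantum measurement tomography with optimal error bounds,'' arXiv:2507.04500, 2025.

\bibitem{barbera}
J. Barber\`a-Rodr\'iguez, L. Zambrano, A. Ac\'in, and D. Farina, ``Boosting projective methods for quantum process and detector tomography,'' arXiv:2406.11646, 2024.

\bibitem{afham}
A. Afham and M. Tomamichel, ``Projections with respect to Bures distance and fidelity: Closed-forms and applications,'' arXiv:2602.14732, 2026.

\bibitem{afhamsen}
A. Afham, S. Sen, and M. Tomamichel, ``Fast and sure-ious quantum process tomography,'' arXiv:2609.39941, 2026.

\bibitem{qi}
B. Qi, Z. Hou, L. Li, D. Dong, G. Xiang, and G. Guo, ``Quantum state tomography via linear regression estimation,'' \emph{Sci. Rep.}, vol. 3, 3496, 2013.

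\bibitem{bhatia}
R. Bhatia and C. Davis, ``More matrix forms of the arithmetic-geometric mean inequality,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 14, no. 1, pp. 132--136, 1993.

\end{thebibliography}

\end{document}
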